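# A Decidable Logic for Higher-Order Recursion Schemes with Fresh Names

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model checking for *fresh recursion schemes*: simply typed recursive programs whose actions are those of fresh-register automata. Such a program can create, read and emit names, and can keep unboundedly many of them in closures. It has no equality test between stored names, and every creation of a name is visible. Specifications are taken from μFHML, the fresh Hennessy–Milner logic with recursion of Bandukara and Tzevelekos. Model checking the full logic is undecidable already at order 1. Its *fresh fragment* keeps fresh quantification and parameterised recursion, but allows ordinary quantification only as a wildcard in a modality. We prove that this fragment is decidable at every order, and (n+1)-EXPTIME-complete at order n. We also prove that each recursion-free μFHML formula is either expressible in the fragment or, when added to it, makes model checking undecidable at order 2. As an application, the two-way modal μ-calculus is decidable on Böhm trees of λY-terms with their binding edges, where monadic second-order logic is known to be undecidable.

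## 1 Introduction

Sessions, keys, channels and objects are created at run time and are identified by *names*. Fresh-register automata (FRAs) [25] are the basic finite-state model of such behaviour. An FRA holds a bounded number of names. At each step it accepts a name that it holds, one that it does not hold, or one that has never occurred before.

Bandukara and Tzevelekos [1] recently placed FRAs in a general setting of fresh labelled transition systems (FLTSs). They introduced a fixpoint logic for these systems, μFHML, and gave an exponential model-checking procedure on FRAs. That procedure, like the earlier ones for nominal μ-calculi [7, 12], depends on a bound on the number of names in a state. A recursive program has no such bound, since names accumulate on its stack and inside its closures.

In the absence of names, recursion is well understood. By Ong's theorem [19], the modal μ-calculus is decidable on recursion schemes of every order. With names, the general results are negative. Reachability is undecidable for order-2 pushdown register automata [18] and for higher-order programs that create and compare names [15]. The standard positive method replaces each name, on creation, by a tag from a finite set [14]. This suffices for checking that each resource follows a protocol. A recursive formula, however, keeps exchanging the names it follows for newer ones, while the old ones stay in the program.

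We extend Ong's theorem to such formulas. What matters is when the formula takes hold of a name. The fresh quantifier of μFHML does so before the program has had a chance to copy the name, and this turns out to be enough for decidability. Our contributions are as follows.

- We define *fresh recursion schemes*, which combine the three kinds of FRA transition with higher-order recursion. FRAs are schemes of order 0. Schemes have no equality test between stored names and no hidden name creation.
- We show that model checking the full logic is undecidable at order 1 (Theorem 9). For the *fresh fragment*, where ordinary quantifiers occur only as wildcards, it is decidable at all orders and (n+1)-EXPTIME-complete at order n (Theorem 17).
- We prove a dichotomy for recursion-free μFHML formulas. Each one is either expressible in the fresh fragment or yields undecidability at order 2 when added to it (Theorem 21).
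- We deduce that the two-way μ-calculus is decidable on Böhm trees with binding edges, for λY-terms of any simple type (Theorem 22).

The main step is a translation that removes names from a scheme. One would like to replace each name by the index of the register in which the formula keeps it. But when that register is overwritten, copies of the old name inside closures still carry the index, and they cannot be reached for correction. We therefore pass each argument in several versions, one for each set of registers that may be overwritten before the argument is used. The correct version is selected at the point of use. Freshness ensures that the new content of a register occurs in no existing closure.

**Related work.** The logic μFHML builds on Dam's logic for the π-calculus [6] and on nominal μ-calculi [7, 12]. Storing names only when they are fresh is the discipline of session automata [3] and of logics and automata with name allocation [9, 11, 21]. These works concern finite-state devices. Infinite trees and name-allocating fragments of the nominal μ-calculus are proposed for future study in [21]. For recursive programs, safety policies on dynamically created resources are checked in [2, 14].

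Clairambault and Murawski [5] show that monadic second-order logic (MSO) is undecidable on Böhm trees with binders. Tsukada and Ong [24] decide properties of these trees that are given by intersection types. On finite terms, intersection types correspond to interpretations in finite sets [22]. Proposition 10 shows that no such interpretation captures the fresh fragment.

Our translation draws on two earlier ideas. Kobayashi and Ong [16] annotate a variable with the largest priority seen between its binding and its use; see also [10]. Possible-world models of names [23] let a function anticipate later worlds. The counter encoding in Lemma 19 is Kobayashi's [15], and Section 6 adapts the representation of Böhm trees from [5].

## 2 FLTSs and fresh recursion schemes

Fix a countably infinite set $\mathbb A$ of names. We use the usual notions of nominal set, support and equivariance [20], and write $(a\ b)$ for the permutation swapping $a$ and $b$. As for FRAs, labels are pairs $(t,a)$, where $t$ comes from a finite set $\Sigma$ of *tags*. We write $[k]$ for $\{1,\dots,k\}$.

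**Definition 1 ([1]).** An *FLTS* has a nominal set of states. Its *configurations* are the pairs $(s,H)$ of a state and a finite *history* $H\subseteq\mathbb A$ containing $\operatorname{supp}(s)$. Its transition relation is equivariant, and $(s,H)\xrightarrow{t,a}(s',H')$ implies $H'=H\cup\{a\}$ and $\operatorname{supp}(s')\subseteq\operatorname{supp}(s)\cup\{a\}$.

The further "fresh support" condition of [1] follows from equivariance.

Our programs have a type $\iota$ of names and a type $o$ of processes. Types of terms are given by $\tau::=o\mid\iota\to\tau\mid\tau\to\tau$. Name arguments do not count towards the order:
$$\operatorname{ord}(o)=0,\qquad \operatorname{ord}(\iota\to\tau)=\operatorname{ord}(\tau),\qquad \operatorname{ord}(\sigma\to\tau)=\max(\operatorname{ord}(\sigma)+1,\operatorname{ord}(\tau)).$$

**Definition 2.** Let $x$ range over name variables, $u$ over names and name variables, $z$ over typed term variables and $F$ over typed nonterminals. *Terms* are the well-typed expressions of the grammar
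$$\begin{aligned}T::={}&z\mid F\mid\lambda x.T\mid T\,u\mid\lambda z.T\mid T\,T\\ \mid{}&0\mid T+T\mid t(u).T\mid t(\circledast x).T\mid t(\bullet x\notin\vec u).T.\end{aligned}$$
The forms in the second line, and their immediate subterms, have type $o$. The last three are *prefixes*, and the last two bind $x$ in $T$. A *process* is a closed term of type $o$; it may contain names. A *fresh recursion scheme* $\mathcal G$ is a finite set of nonterminals, each with a closed, name-free definition $\mathcal G(F)$ of the same type.

We write $t.T$ for $t(\circledast x).T$ with $x$ unused. Weak head reduction is given by
$$(\lambda z.T)\,S\,\vec A\ \triangleright\ T\{S/z\}\,\vec A,\qquad(\lambda x.T)\,a\,\vec A\ \triangleright\ T\{a/x\}\,\vec A,\qquad F\,\vec A\ \triangleright\ \mathcal G(F)\,\vec A.$$
A process either has a unique reduct, or is $0$, a sum or a prefix. The sets $\mathsf{Rd}(P)$ of *ready prefixes* are the least sets such that $R\in\mathsf{Rd}(R)$ for each prefix $R$, $\mathsf{Rd}(P+Q)\supseteq\mathsf{Rd}(P)\cup\mathsf{Rd}(Q)$, and $\mathsf{Rd}(P)\supseteq\mathsf{Rd}(P')$ whenever $P\triangleright P'$.

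**Definition 3.** The FLTS of $\mathcal G$ has processes as states. It has a transition $(P,H)\xrightarrow{t,a}(P',H\cup\{a\})$ when $\mathsf{Rd}(P)$ contains one of:

- $t(a).P'$;
- $t(\circledast x).T$, with $a\notin H$ and $P'=T\{a/x\}$;
- $t(\bullet x\notin\vec b).T$, with $a\notin\vec b$ and $P'=T\{a/x\}$.

The *order* of a scheme with a given initial process is the largest order of the type of a subterm of its definitions or of that process.

**Example 4.** An FRA is a scheme of order 0. Each state becomes a nonterminal whose arguments are the contents of the available registers. Its definition is the sum of its outgoing transitions. Known, globally fresh and locally fresh transitions give the three kinds of prefix.

**Example 5.** Consider the order-2 scheme
$$F=\lambda f.\ \mathsf{key}(\circledast x).F\,\big(\lambda z.\,f\,(\mathsf{use}(x).f\,z)\big)\ +\ f\,(F\,f),$$
started from $F\,(\lambda z.z)$. It issues keys and maintains a routine $f$ that uses them. After $m$ keys have been issued, a call of $f$ performs $2^m-1$ actions involving all $m$ keys.

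## 3 The fresh fragment of μFHML

We recall the logic of [1], with names supplied by a valuation $\gamma$ of the free name variables.

**Definition 6.** Formulas of μFHML are given by
$$\phi::=x=y\mid\phi\lor\phi\mid\lnot\phi\mid\textstyle\bigvee_x\phi\mid\text{И}x.\phi\mid\langle t,x\rangle\phi\mid X(\vec y)\mid(\mu X(\vec x).\phi)(\vec y),$$
where bound recursion variables occur positively. Satisfaction $(s,H),\gamma\models\phi$ has the following non-Boolean clauses.

- $\bigvee_x\phi$ holds if $\phi$ holds for some value of $x$.
- $\text{И}x.\phi$ holds if $\phi$ holds for some value of $x$ that is outside $H$ and differs from the values of the other free variables.
- $\langle t,x\rangle\phi$ holds if $\phi$ holds after some $(t,\gamma(x))$-transition.
- $\mu X(\vec x).\phi$ denotes the least fixpoint of the operator that $\phi$ defines on relations between configurations and tuples of names.

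We assume that the free name variables of a fixpoint body are among its parameters. This is arranged, at polynomial cost, by adding parameters. All fixpoints and their approximants are then equivariant, so we only consider equivariant values for recursion variables. By equivariance, "some" can be replaced by "every" in the clause for И. Thus $\text{И}x.\phi$ holds exactly when $\phi$ holds for all but finitely many values of $x$. We use $\top,\bot,\land,\bigwedge,[\,\cdot\,]$ and $\nu$ as derived forms.

**Definition 7.** The *fresh fragment* consists of the formulas in which $\bigvee$ occurs only through the *wildcard modality*
$$\langle t,*\setminus x_1,\dots,x_m\rangle\phi\ \equiv\ \textstyle\bigvee_y\big(y\ne x_1\land\dots\land y\ne x_m\land\langle t,y\rangle\phi\big),$$
where $y$ is a new variable. For $m=0$ we write $\langle t\rangle\phi$.

Negation, fixpoint alternation and the arities of recursion variables are unrestricted. In particular, a fixpoint can take a vector of bits as a parameter: bind $y_0,y_1$ by И, pass them along, and let each bit be one of the two.

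**Example 8.** The session formula for the property #SUT in [1] is in the fragment. So are formulas for the other two running examples of that paper, for one tag $t$ and the empty initial history. The existence of an infinite path of distinct names is $\nu X.\text{И}x.\langle t,x\rangle X$. That no path repeats a name is
$$\nu X.\ [t]X\land\text{И}x.[t,x]\big(\nu Y(x).\,[t,x]\bot\land[t]Y(x)\big)(x).$$
The following formula says that some path issues infinitely many fresh keys and only ever uses the latest one:
$$\text{И}x.\langle\mathsf{key},x\rangle\Big(\nu X(x).\big(\mu Y(x).\,\langle\mathsf{use},x\rangle Y(x)\lor\text{И}y.\langle\mathsf{key},y\rangle X(y)\big)(x)\Big)(x).$$

The *model-checking problem* takes a scheme, a configuration $(P,H)$, a formula $\phi$ without free recursion variables and a valuation $\gamma$. It asks whether $(P,H),\gamma\models\phi$. Some restriction on the logic is necessary.

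**Theorem 9.** *There is a fixed scheme of order 1 on which model checking μFHML is undecidable.*

The fresh fragment is still too strong to be handled by giving names finitely many tags. A *finite interpretation* consists of finite nonempty sets $C$ for $\iota$ and $O$ for $o$, with an operation for each process constructor. For instance, $t(\circledast x).-$ is interpreted by a map $O^C\to O$. Any reduction that represents names by finite data, replaces the constructors by fixed simply typed terms and then runs a finite tree automaton induces such an interpretation on finite processes.

**Proposition 10.** *There is a sentence $\phi$ of the fresh fragment such that every finite interpretation identifies two name-free, recursion-free processes of which exactly one satisfies $\phi$.*

Both results are proved in Appendix A.

## 4 Views and model checking

We reduce the problem to model checking over a finite alphabet. The link is what an observer sees of an FLTS if it has $k$ registers and may load only fresh names into them.

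**Definition 11.** The *$k$-view* of an FLTS has states $(s,H,\rho)$, where $(s,H)$ is a configuration and $\rho:[k]\rightharpoonup H$ is injective. Each transition $(s,H)\xrightarrow{t,a}(s',H')$ gives the following transitions from $(s,H,\rho)$:

- label $(t,i)$ and target $(s',H',\rho)$, if $\rho(i)=a$;
- label $(t,*)$ and target $(s',H',\rho)$, if $a\notin\operatorname{rng}\rho$;
- label $(t,i^\circledast)$ and target $(s',H',\rho[i\mapsto a])$, for each $i\in[k]$, if $a\notin H$.

**Lemma 12.** *Given a formula $\phi$ of the fresh fragment without free recursion variables, a valuation $\gamma$ and a history $H$, one can compute in exponential time a number $k=O(|\phi|)$, an assignment $\rho$ and a formula $\phi^\circ$ of the ordinary μ-calculus with simultaneous fixpoints such that, in every FLTS,*
$$(s,H),\gamma\models\phi\iff(s,H,\rho)\models\phi^\circ\ \text{ in the }k\text{-view}.$$
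*The fixpoints of $\phi^\circ$ are nested to depth at most $|\phi|$.*

The proof is in Appendix B. We next show that views of schemes can be generated without names. A *plain scheme* is defined like a fresh one, but it has no type $\iota$, and its prefixes are $\beta.T$ with $\beta$ in a finite alphabet. It has a transition $P\xrightarrow{\beta}P'$ when $\beta.P'\in\mathsf{Rd}(P)$.

Fix $k$. Let $C=[k]\cup\{*\}$ be the set of *colours*, and let $D$ be the set of subsets of $[k]$. An *environment* $e$ records three things:

- a colour $e(u)$ for each name and name variable, namely the register holding it, or $*$ if there is none;
- a set $e(z)\in D$ for each term variable, namely the registers written since $z$ was bound;
- a set $e(\circ)\in D$, namely the registers that are nonempty.

Writing fresh names to the registers in $d\in D$ turns $e$ into the environment $d\cdot e$. Here each colour in $d$ is changed to $*$, and $d$ is added to $e(\circ)$ and to every $e(z)$. Note that
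$$\emptyset\cdot e=e,\qquad d'\cdot(d\cdot e)=(d'\cup d)\cdot e.\tag{1}$$

Let $p(\tau)$ be the number of name arguments of $\tau$, so that $p(o)=0$, $p(\iota\to\tau)=1+p(\tau)$ and $p(\sigma\to\tau)=p(\tau)$. Put $I_\sigma=D\times C^{p(\sigma)}$, in some fixed order. Define plain types by
$$o^\sharp=o,\qquad(\iota\to\tau)^\sharp=\tau^\sharp,\qquad(\sigma\to\tau)^\sharp=\underbrace{\sigma^\sharp\to\dots\to\sigma^\sharp}_{|I_\sigma|}\to\tau^\sharp .$$
Then $\tau^\sharp$ has the same order as $\tau$.

**Definition 13.** For a term $T:\tau$, an environment $e$ and $w\in C^{p(\tau)}$, we define a plain term $\llbracket T\rrbracket^w_e:\tau^\sharp$. The word $w$ gives the colours of the name arguments still to come, and is omitted when empty. Below, $z$ and $S$ have type $\sigma$.
$$\begin{aligned}
\llbracket z\rrbracket^w_e&=z_{e(z),w}&\llbracket F\rrbracket^w_e&=F_{e(\circ),w}\\
\llbracket\lambda x.T\rrbracket^{cw}_e&=\llbracket T\rrbracket^w_{e[x\mapsto c]}&\llbracket T\,u\rrbracket^w_e&=\llbracket T\rrbracket^{e(u)w}_e\\
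\llbracket\lambda z.T\rrbracket^w_e&=\lambda(z_{d,v})_{(d,v)\in I_\sigma}.\,\llbracket T\rrbracket^w_{e[z\mapsto\emptyset]}\quad&\llbracket T\,S\rrbracket^w_e&=\llbracket T\rrbracket^w_e\ \big(\llbracket S\rrbracket^v_{d\cdot e}\big)_{(d,v)\in I_\sigma}\\
\llbracket0\rrbracket_e&=0&\llbracket T+T'\rrbracket_e&=\llbracket T\rrbracket_e+\llbracket T'\rrbracket_e
\end{aligned}$$
Prefixes are translated by
$$\begin{aligned}
\llbracket t(u).T\rrbracket_e&=(t,e(u)).\llbracket T\rrbracket_e,\\
\llbracket t(\circledast x).T\rrbracket_e&=(t,*).\llbracket T\rrbracket_{e[x\mapsto*]}+\sum_{i\in[k]}(t,i^\circledast).\llbracket T\rrbracket_{(\{i\}\cdot e)[x\mapsto i]},\\
\llbracket t(\bullet x\notin\vec u).T\rrbracket_e&=\llbracket t(\circledast x).T\rrbracket_e+\sum_{i\in e(\circ)\setminus e(\vec u)}(t,i).\llbracket T\rrbracket_{e[x\mapsto i]}.
\end{aligned}$$
The plain scheme $\mathcal G^\sharp$ has definitions $F_{d,w}=\llbracket\mathcal G(F)\rrbracket^w_e$, where $e$ is any environment with $e(\circ)=d$.

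**Lemma 14.**

1. *$\llbracket T\rrbracket^w_e$ depends only on the values of $e$ at $\circ$ and at the names and free variables of $T$.*
2. *$\llbracket T\{a/x\}\rrbracket^w_e=\llbracket T\rrbracket^w_{e[x\mapsto e(a)]}$.*
3. *Let $S:\sigma$ be closed, and suppose that $e$ and $e(z)\cdot e_0$ agree on names and on $\circ$. Then*
$$\llbracket T\{S/z\}\rrbracket^w_e=\llbracket T\rrbracket^w_e\,\big\{\llbracket S\rrbracket^v_{d\cdot e_0}/z_{d,v}\big\}_{(d,v)\in I_\sigma}.$$

*Proof.* All three parts are by induction on $T$, for all $e$ and $w$. Definition 13 changes an environment in only two ways: by binding a new variable, and by passing from $e$ to $d\cdot e$. Both changes are pointwise, which gives part 1. For part 2, use
$$d\cdot\big(e[x\mapsto e(a)]\big)=(d\cdot e)[x\mapsto(d\cdot e)(a)].$$

For part 3, binding a new variable preserves the hypothesis. So does passing to $d\cdot e$: by (1), on names and on $\circ$ this environment agrees with $(d\cup e(z))\cdot e_0$, and $d\cup e(z)=(d\cdot e)(z)$. The only remaining case of interest is $T=z$. There the left side is $\llbracket S\rrbracket^w_e$ and the right side is $\llbracket S\rrbracket^w_{e(z)\cdot e_0}$. These are equal by part 1, since $S$ is closed. ∎

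**Lemma 15.** *For every process $P$ and environment $e$, we have $\mathsf{Rd}(\llbracket P\rrbracket_e)=\bigcup_{R\in\mathsf{Rd}(P)}\mathsf{Rd}(\llbracket R\rrbracket_e)$.*

*Proof.* The translation of $T\vec A$ is $\llbracket T\rrbracket^w_e$ applied to a list of arguments, where $w$ and the list depend only on $\vec A$ and $e$. Suppose that $P\triangleright P'$. If the step substitutes a name, then $\llbracket P\rrbracket_e=\llbracket P'\rrbracket_e$ by Lemma 14(2), and $P'$ is smaller than $P$. Otherwise $\llbracket P\rrbracket_e\triangleright^+\llbracket P'\rrbracket_e$. For a nonterminal this is the definition of $\mathcal G^\sharp$. For a redex $(\lambda z.T)S$ it is Lemma 14(3), applied to $e[z\mapsto\emptyset]$ with $e_0=e$.

The inclusion $\supseteq$ now follows by induction on the derivation of $R\in\mathsf{Rd}(P)$. For $\subseteq$, use induction on the height of a derivation of $Q\in\mathsf{Rd}(\llbracket P\rrbracket_e)$, and then on the size of $P$. The cases of $0$, sums and prefixes are immediate. A step substituting a name keeps the derivation and decreases the size. For any other step, determinism of $\triangleright$ forces the derivation to pass through $\llbracket P'\rrbracket_e$, at a smaller height. ∎

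**Theorem 16.** *Let $(P,H,\rho)$ be a state of the $k$-view of a fresh recursion scheme $\mathcal G$, where $\mathcal G$ with $P$ has order $n$. In time exponential in $k$ and the size of the input, one can compute a plain scheme and a process, of order at most $n$, bisimilar to $(P,H,\rho)$.*

*Proof.* Let $e_\rho$ map $\rho(i)$ to $i$, all other names to $*$, and $\circ$ to $\operatorname{dom}\rho$. We show that relating each $(P,H,\rho)$ to $\llbracket P\rrbracket_{e_\rho}$ is a bisimulation. By Lemma 15 it suffices to compare the transitions contributed by each ready prefix.

*Case $t(a).T$.* Since $a\in H$, the view has one transition, labelled $(t,e_\rho(a))$, to $(T,H,\rho)$. The translation has the same label and the related target.

*Case $t(\circledast x).T$.* For each $a\notin H$, the view has a $(t,*)$-transition to $(T\{a/x\},H\cup\{a\},\rho)$. By Lemma 14(2), this state is related to $\llbracket T\rrbracket_{e_\rho[x\mapsto*]}$.

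For each such $a$ and each $i$, it also has a $(t,i^\circledast)$-transition, with new assignment $\rho'=\rho[i\mapsto a]$. The environments $e_{\rho'}$ and $\{i\}\cdot e_\rho$ agree on $\circ$ and on all names except $a$. Since $a$ is fresh, it does not occur in $T$. Hence Lemma 14(1,2) gives
$$\llbracket T\{a/x\}\rrbracket_{e_{\rho'}}=\llbracket T\rrbracket_{e_{\rho'}[x\mapsto i]}=\llbracket T\rrbracket_{(\{i\}\cdot e_\rho)[x\mapsto i]}.$$
These are exactly the summands of the translation. Each of them is matched because a fresh name exists.

*Case $t(\bullet x\notin\vec b).T$.* Fresh names are allowed, as $\vec b\subseteq H$, and they contribute the transitions of the previous case. An allowed name in $H\setminus\operatorname{rng}\rho$ gives a $(t,*)$-transition whose target is again related to $\llbracket T\rrbracket_{e_\rho[x\mapsto*]}$. Finally, $\rho(i)$ is defined and allowed exactly when $i\in e_\rho(\circ)\setminus e_\rho(\vec b)$. It then gives a $(t,i)$-transition whose target is related to $\llbracket T\rrbracket_{e_\rho[x\mapsto i]}$.

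Let $N$ be the size of the input, including types. Each clause of the translations of terms and types makes $O(2^k(k+1)^N)$ recursive calls, and the recursion has polynomial depth. This gives the time bound. ∎

**Theorem 17.** *Model checking the fresh fragment on fresh recursion schemes is decidable. For each $n\ge0$, on schemes of order at most $n$ it is $(n+1)$-EXPTIME-complete, and it is hard already for a fixed scheme.*

*Proof.* The μ-calculus is invariant under bisimulation. So Lemma 12 and Theorem 16 reduce the problem, in exponential time, to model checking an ordinary formula on a plain scheme of order at most $n$.

For $n=0$ the plain scheme describes a finite system of exponential size. The formula has fixpoint depth at most $|\phi|$, so fixpoint iteration takes exponential time.

For $n\ge1$ we use Ong's theorem: whether an alternating parity tree automaton accepts the tree generated by an order-$n$ recursion scheme is decidable in $n$-EXPTIME ([19]; see [17, Theorem 2.1]). Appendix B gives the routine conversion to this format, and the lower bound. ∎

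## 5 Maximality of the fragment

Fix a μFHML formula $\psi$ without fixpoints or recursion variables. It may have free name variables. Let $m$ be its modal depth. In analysing $\psi$ we ignore transitions whose tags do not occur in it.

Recall that any two configurations are $0$-bisimilar. They are $(j+1)$-bisimilar if each transition of either is matched by a transition of the other with the same label and a $j$-bisimilar target. Configurations that are $m$-bisimilar agree on $\psi$ under every valuation, even if their histories differ. This follows by induction on formulas, reading И as "for all but finitely many".

A *tree* is a term built from $0$, $+$, and prefixes $t(u)$ and $t(\bullet x\notin\vec u)$ with tags from $\psi$. The behaviour of a closed tree does not depend on the history, so we omit the history.

**Definition 18.** The formula $\psi$ is *stable* if, for all closed trees $Q$, valuations $\gamma$ and names $a,b\notin\operatorname{rng}\gamma$,
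$$Q,\gamma\models\psi\iff Q\{a/b\},\gamma\models\psi .$$

Very small departures from the wildcard modality are unstable:

| Formula | Witness $Q$ |
|---|---|
| $\bigvee_x\langle t,x\rangle\langle t,x\rangle\top$ | $t(a).t(b).0$ |
| $\bigvee_x(\langle t,x\rangle\top\land\langle t',x\rangle\top)$ | $t(a).0+t'(b).0$ |
| $\bigwedge_x\langle t,x\rangle\top$ | $t(\bullet y\notin a).0+t(b).0$ |

**Lemma 19.** *If $\psi$ is unstable, then there is a fixed formula, built from $\psi$ with the constructs of the fresh fragment, whose model checking on order-2 schemes is undecidable.*

*Proof.* Let $Q,\gamma,a,b$ witness instability, so that $a\ne b$. Let $B$ consist of $\operatorname{rng}\gamma$ and the names of $Q$ other than $a,b$. Take tags $\mathsf{yes},\mathsf{no},\mathsf{new},\mathsf{halt}$ not occurring in $\psi$, and put
$$\mathsf{Test}(u,v,P,P')=Q\{u/a,v/b\}+\mathsf{yes}.P+\mathsf{no}.P'.$$
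Let $u,v$ be names outside $B$. Up to a permutation fixing $B$ pointwise, the first summand is $Q$ if $u\neq v$, and is $Q\{a/b\}$ if $u=v$. So one of $\psi$ and $\lnot\psi$, which we call $\mathsf{Eq}$, holds at $\mathsf{Test}(u,v,P,P')$ under $\gamma$ exactly when $u=v$.

We now simulate a two-counter machine as in [15]. Each instruction $q$ has a nonterminal $F_q$ with arguments $x_0,x_1,x_2:\iota$ and $f:\iota\to(\iota\to o)\to o$. These represent zero, the two counters and a predecessor function. The names in $B$ are passed along as further arguments, which we suppress. For "increment counter 1 and go to $q'$", the body of $F_q$ is
$$\mathsf{new}(\circledast y).\,F_{q'}\,x_0\,y\,x_2\,\big(\lambda w.\lambda g.\,\mathsf{Test}(w,y,\ g\,x_1,\ f\,w\,g)\big).$$
For "if counter 1 is zero go to $q'$, otherwise decrement it and go to $q''$", it is
$$\mathsf{Test}\big(x_1,x_0,\ F_{q'}\,x_0\,x_1\,x_2\,f,\ f\,x_1\,(\lambda w.F_{q''}\,x_0\,w\,x_2\,f)\big).$$
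Counter 2 is symmetric, and the halting instruction has body $\mathsf{halt}.0$. The scheme has order 2. We start from $F_{q_0}\,a_0\,a_0\,a_0\,(\lambda w.\lambda g.0)$, where $a_0\notin B$, with history $B\cup\{a_0\}$.

Let $\vec x$ be the free variables of $\psi$. Under $\gamma$, the formula
$$\big(\mu X(\vec x).\ \langle\mathsf{halt}\rangle\top\lor\langle\mathsf{new}\rangle X(\vec x)\lor(\mathsf{Eq}\land\langle\mathsf{yes}\rangle X(\vec x))\lor(\lnot\mathsf{Eq}\land\langle\mathsf{no}\rangle X(\vec x))\big)(\vec x)$$
says that $\mathsf{halt}$ is reachable by a path that answers every test correctly. Give $a_0$ the value $0$, and give each name created by $\mathsf{new}$ the value of the incremented counter. Along a correctly answered path, a call $f\,w\,g$ on such a name $w$ leads to $g\,w'$, where $w'$ has value one less than $w$. This follows by induction on the construction of $f$. The path therefore follows the run of the machine, and the formula holds exactly when the machine halts. ∎

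**Lemma 20.** *If $\psi$ is stable, then it is equivalent on all FLTSs to a recursion-free formula of the fresh fragment.*

*Proof.* We unfold a configuration into a tree, merge all the old names that the valuation does not mention, and describe the result in the fragment. We identify trees up to renaming of bound variables, and treat sums and the lists $\vec u$ as sets. There are then finitely many trees of a given depth over a given finite set of names and free variables.

*Unfolding.* For a configuration $c=(s,H)$ and a finite $K\supseteq H$, let $\mathsf{unf}_0(c,K)=0$ and
$$\mathsf{unf}_{j+1}(c,K)=\sum_{\substack{c\xrightarrow{t,a}c'\\ a\in K}}t(a).\mathsf{unf}_j(c',K)\ +\sum_{c\xrightarrow{t,b}c'}t(\bullet y\notin K).\,\mathsf{unf}_j(c',K\cup\{b\})\{y/b\},$$
where $b$ is one fixed name outside $K$. The sums have finitely many distinct summands. Swapping two names outside $K$ fixes $c$. By equivariance and induction on $j$, the choice of $b$ is therefore immaterial, and $\mathsf{unf}_j(c,K)$ is $j$-bisimilar to $c$.

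*Merging.* Let $\vec a$ be a tuple of distinct names, and let $W$ be a finite nonempty set of names disjoint from $\vec a$. Call $(\vec a,W)$ *$j$-adequate* for $c=(s,H)$ if $H\subseteq\{\vec a\}\cup W$ and $|W\setminus H|\ge j$. In that case, obtain $\mathsf{mrg}_j(c,\vec a,W)$ from $\mathsf{unf}_j(c,\{\vec a\}\cup W)$ by replacing $\vec a$ with variables $\vec x$, and replacing all of $W$ with a single variable $\omega$.

*Claim.* For each $j$ and each name-free tree $N$ with free variables among $\vec x,\omega$, there is a recursion-free formula $\chi_{j,N}(\vec x)$ of the fresh fragment such that, whenever $(\vec a,W)$ is $j$-adequate for $c$,
$$c,[\vec x\mapsto\vec a]\models\chi_{j,N}\iff\mathsf{mrg}_j(c,\vec a,W)=N.$$

For $j=0$ take $\top$ or $\bot$. For $j+1$, the summands of $\mathsf{mrg}_{j+1}(c,\vec a,W)$ come from a finite set that does not depend on $c$ or $W$. It suffices to express the presence of each possible summand, and then take a Boolean combination. There are three kinds:

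| Summand | Formula expressing its presence |
|---|---|
| $t(x_i).N'$ | $\langle t,x_i\rangle\chi_{j,N'}(\vec x)$ |
| $t(\bullet y\notin\vec x,\omega).N'$ | $\text{И}y.\langle t,y\rangle\chi_{j,N'}(\vec x,y)$ |
| $t(\omega).N'$ | $\langle t,*\setminus\vec x\rangle\chi_{j,N'}(\vec x)$ |

After a transition on a name in $\{\vec a\}\cup W$, the pair $(\vec a,W)$ is $j$-adequate. After a transition on another name $b$, the pair $(\vec ab,W)$ is $j$-adequate. The induction hypothesis thus justifies the first two rows, and also the third for witnesses in $W$. Any other witness of the wildcard lies outside $H\cup\{\vec a\}$. Swap it with a name in $W\setminus H$, which exists by adequacy. This fixes $c$ and $\vec a$ and produces a witness in $W$. The claim follows.

Now fix an equality pattern for the free variables of $\psi$. Let $\gamma$ have this pattern, let $\vec x$ list one variable from each class, and put $\vec a=\gamma(\vec x)$. Given $c$, choose an $m$-adequate $(\vec a,W)$ and a name $w\in W$, and let $N=\mathsf{mrg}_m(c,\vec a,W)$. Then
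$$c,\gamma\models\psi\iff\mathsf{unf}_m(c,\{\vec a\}\cup W),\gamma\models\psi\iff N\{\vec a/\vec x,w/\omega\},\gamma\models\psi .$$
The first equivalence is by $m$-bisimilarity. The second is by stability, merging the names of $W$ into $w$ one at a time. By equivariance, the last condition depends only on $N$. So, for this pattern, $\psi$ is equivalent to a finite disjunction of formulas $\chi_{m,N}$. Equality tests select the pattern. ∎

**Theorem 21.** *For every recursion-free μFHML formula $\psi$, exactly one of the following holds.*

1. *$\psi$ is equivalent on all FLTSs to a formula of the fresh fragment.*
2. *For the fresh fragment extended with $\psi$ as an atomic formula, model checking on order-2 schemes is undecidable.*

*Proof.* At least one holds by Lemmas 19 and 20. They exclude each other by Theorem 17. ∎

## 6 Böhm trees with binders

Let $M$ be a closed term of the simply typed λ-calculus over $o$ with fixpoint combinators. Its type $A$ is arbitrary, so constants can be treated by abstracting them. We regard each fixpoint combinator as a nonterminal $Y=\lambda f.f\,(Y f)$.

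The η-long Böhm tree of $M$ is the following graph. Each node $v$ has a term $M_v$, of some type $B_1\to\dots\to B_m\to o$, and binds new variables $y_{v,1},\dots,y_{v,m}$. The term at the root is $M$. Suppose that $M_v\,y_{v,1}\cdots y_{v,m}$ has weak head normal form $y_{w,j}\,N_1\cdots N_l$. Then $v$ has a $\mathsf{bind}_j$-edge to $w$, which is $v$ or an ancestor of $v$. It also has a $\mathsf{child}_i$-edge to a new node $vi$ with $M_{vi}=N_i$, for each $i\le l$. If there is no weak head normal form, $v$ has no outgoing edges. All node and variable types are subexpressions of $A$, so there are finitely many edge labels.

The *two-way μ-calculus* has a modality for each edge label and for its converse. It can therefore move from a variable to its binder, and from a binder to any of its occurrences, under arbitrary fixpoints. MSO is undecidable on these graphs [5].

**Theorem 22.** *Given a closed λY-term $M$ and a sentence $\psi$ of the two-way μ-calculus, it is decidable whether $\psi$ holds at the root of the Böhm tree of $M$ with binding edges.*

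*Proof.* We build a scheme that walks over the graph and creates a name whenever it enters a node. Write $\hat B$ and $\hat M$ for the results of replacing $o$ by $o\to o$. For each subexpression $B=B_1\to\dots\to B_m\to o$ of $A$ and each relevant $j$, define $\mathit{Node}_B:\hat B\to o\to o$ and $\mathit{Var}_{B,j}:\iota\to o\to\hat B$ by
$$\begin{aligned}
\mathit{Node}_B\,f\,r&=\mathsf{new}(\circledast x).\big(r+\mathsf{again}.E+f\,(\mathit{Var}_{B_1,1}\,x\,E)\cdots(\mathit{Var}_{B_m,m}\,x\,E)\,E\big),\\
\mathit{Var}_{B,j}\,x\,b\,g_1\cdots g_m\,s&=\mathsf{head}_j(x).0+\mathsf{bind}_j.b+\sum_{i\le m}\mathsf{child}_i.\mathit{Node}_{B_i}\,g_i\,(\mathsf{up}_i.s),
\end{aligned}$$
where $E$ abbreviates $\mathit{Node}_B\,f\,r$.

For a node $v$ and a list $\vec a$ of distinct names, one for each proper ancestor of $v$, define a process $E(v,\vec a)$ as follows. At the root it is $\mathit{Node}_A\,\hat M\,0$. At a child $vi$ of type $B$ it is
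$$E(vi,\vec aa)=\mathit{Node}_B\ (\hat M_{vi}\theta)\ \big(\mathsf{up}_i.E(v,\vec a)\big).$$
Here, writing $\vec aa=a_0\cdots a_h$, the substitution $\theta$ replaces each variable $y_{w,j}:B'$ of the ancestor $w$ at depth $g$ by $\mathit{Var}_{B',j}\,a_g\,E(w,a_0\cdots a_{g-1})$.

Consider $E(v,\vec a)$ with a history containing $\vec a$. Its only transitions are labelled $(\mathsf{new},a)$ with $a$ fresh. The third summand of the target is $(\hat M_v\,\vec y_v)\theta\ E(v,\vec a)$. Weak head reduction is preserved by substitution and by application to a further argument. So this summand has no ready prefix if $v$ has no outgoing edges. Otherwise it reduces to a call of $\mathit{Var}$ for the head variable of $v$. The target thus has exactly the following transitions:

- $\mathsf{again}$, to $E(v,\vec a)$;
- $\mathsf{up}_i$, to the process for the parent, if $v$ is an $i$-th child;
- $\mathsf{child}_i$ and $\mathsf{bind}_j$, to the processes for the targets of these edges of $v$;
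- $(\mathsf{head}_j,a_g)$, to $0$, if $v$ has a $\mathsf{bind}_j$-edge to the node at depth $g$ on its branch.

Translate formulas by leaving Boolean connectives and fixpoints unchanged, and setting
$$\begin{aligned}
(\langle\ell\rangle\psi)'&=\langle\mathsf{new}\rangle\langle\ell\rangle\psi'\qquad(\ell=\mathsf{child}_i,\ \mathsf{bind}_j),\\
(\langle\mathsf{child}_i^{-1}\rangle\psi)'&=\langle\mathsf{new}\rangle\langle\mathsf{up}_i\rangle\psi',\\
(\langle\mathsf{bind}_j^{-1}\rangle\psi)'&=\text{И}x.\langle\mathsf{new},x\rangle\big(\mu Z(x).\ (\langle\mathsf{head}_j,x\rangle\top\land\langle\mathsf{again}\rangle\psi')\lor\langle\mathsf{child}\rangle\langle\mathsf{new}\rangle Z(x)\big)(x),
\end{aligned}$$
where $\langle\mathsf{child}\rangle$ is the finite disjunction of the $\langle\mathsf{child}_i\rangle$. The result is in the fresh fragment.

By induction on $\psi$, and on approximants for fixpoints, $v\models\psi$ holds exactly when $(E(v,\vec a),H)\models\psi'$, for all $\vec a$ and $H\supseteq\vec a$. The first two clauses are immediate from the list of transitions. In the last, $x$ becomes the name of $v$, and the fixpoint searches the subtree at $v$. Names along a branch are distinct, so $\langle\mathsf{head}_j,x\rangle\top$ succeeds precisely at nodes with a $\mathsf{bind}_j$-edge to $v$. Now apply Theorem 17. ∎

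## 7 Conclusion

The fresh quantifier gives a fixpoint logic of names whose model checking remains decidable under recursion of every order, for programs that create names visibly and do not compare stored names. No recursion-free μFHML formula outside its expressive power can be added without losing decidability.

Theorem 21 does not cover formulas with recursion, or new connectives applied to recursion variables, and we leave these cases open. On the practical side, Theorem 16 produces ordinary recursion schemes, so existing higher-order model checkers could serve as a back end.

## A Proofs from Section 3

### A.1 Proof of Theorem 9

Take
$$F=\lambda z.\ \mathsf{push}(\circledast x).F\,(\mathsf{pop}(x).z)+\mathsf{go}.z,$$
started from $(F\,0,\emptyset)$. After $m+1$ pushes and one $\mathsf{go}$, the state is $\mathsf{pop}(a_0).\cdots.\mathsf{pop}(a_m).0$, with distinct names. In that state, $\mathit{zero}(x)=\langle\mathsf{pop},x\rangle\top$ holds only of $a_0$. The formula
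$$\mathit{succ}(x,y)=\big(\mu Z(x,y).\ \langle\mathsf{pop},x\rangle\langle\mathsf{pop},y\rangle\top\lor\langle\mathsf{pop}\rangle Z(x,y)\big)(x,y)$$
holds exactly of the pairs $(a_i,a_{i+1})$.

Given a two-counter machine, let $\mathit{Run}$ be a least fixpoint $X(q,x_1,x_2)$, where the instruction $q$ is encoded in bits. Its body distinguishes cases on $q$:

- for halting, it is $\top$;
- for an increment of counter 1, it is $\bigvee_y(\mathit{succ}(x_1,y)\land X(q',y,x_2))$;
- for a test of counter 1, it is $(\mathit{zero}(x_1)\land X(q',x_1,x_2))\lor\bigvee_y(\mathit{succ}(y,x_1)\land X(q'',y,x_2))$.

Counter 2 is symmetric. In the state above, $\mathit{Run}(q_0,a_0,a_0)$ holds exactly when the machine halts without either counter exceeding $m$. Hence the machine halts exactly when the initial configuration satisfies
$$\mu Y.\ \langle\mathsf{push}\rangle Y\lor\langle\mathsf{go}\rangle\textstyle\bigvee_x\big(\mathit{zero}(x)\land\mathit{Run}(q_0,x,x)\big).\qquad∎$$

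### A.2 Proof of Proposition 10

Write $\mathsf{if}(x,P,Q)$ for $\mathsf l(x).P+\mathsf r(x).Q$, and let
$$\phi=\text{И}x.\big(\mu X(x).\ \langle\mathsf{ok}\rangle\top\lor(\text{И}y.\langle\mathsf{new},y\rangle X(y))\lor\langle\mathsf l,x\rangle X(x)\lor\langle\mathsf r,*\setminus x\rangle X(x)\big)(x).$$
This formula looks for $\mathsf{ok}$. It turns left at a test on the latest name and right at any other test.

Fix a finite interpretation, and let $N=|C|$. For $j=N+1,\dots,0$ we construct terms $E^0_j,E^1_j$, with free variables among $x_1,\dots,x_j$, such that:

1. if these variables are given distinct names, then $E^b_j$ satisfies the fixpoint, with any parameter, exactly when $b=1$;
2. $E^0_j$ and $E^1_j$ have the same denotation under every injective $\eta:\{x_1,\dots,x_j\}\to C$.

The case $j=0$ proves the proposition. Start with $E^0_{N+1}=0$ and $E^1_{N+1}=\mathsf{ok}.0$. Property 2 is then vacuous.

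Suppose that $E^0_j,E^1_j$ are given. For $i\le j$, let the letter $(i,b)$ stand for the context $\mathsf{if}(x_i,E^b_j,\square)$, and let words stand for composites of contexts. Under each valuation of $x_1,\dots,x_j$ in $C$, a word denotes a map $O\to O$. Taking all valuations together gives a homomorphism $h$ into a finite monoid.

Let $S$ be the image of the words that use only letters with $i<j$. Choose such a word $u$ for which $e=h(u)$ is an idempotent in the minimal ideal of $S$. Then $eSe$ is a group with identity $e$; let $g$ be its order. Put
$$w_b=\big(u\,(j,b)\,u\big)^g,\qquad E^b_{j-1}=\mathsf{new}(\circledast x_j).\,w_b[0].$$
For property 1, the formula passes to the right through $u$, and then turns left into $E^b_j$.

For property 2, let $\eta$ be injective on $x_1,\dots,x_{j-1}$, and extend it by $x_j\mapsto c$. If the extension is injective, then $(j,0)$ and $(j,1)$ have the same denotation, and so do $w_0$ and $w_1$. Otherwise $c=\eta(x_i)$ for some $i<j$. Then $w_b$ has the denotation of $(u\,(i,b)\,u)^g$, whose image under $h$ is $e$ for both values of $b$. So the two bodies define the same function of $c$, and $E^0_{j-1},E^1_{j-1}$ have the same denotation. ∎

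## B Proofs from Section 4

### B.1 Proof of Lemma 12

Let $k$ be one more than the number of name variables in $\phi$. A name chosen by И can be loaded into a register only when it first occurs in a transition, so we keep track of the registers that are waiting. A *frame* for $(s,H,\rho)$ is a pair $(\alpha,U)$, with $\alpha:[k]\to\mathbb A$ injective and $U\subseteq[k]$, such that
$$\alpha(i)=\rho(i)\ \text{ for }i\notin U,\qquad\alpha(i)\notin H\ \text{ for }i\in U.$$

For a subformula $\psi$, a map $\kappa$ from its free name variables to $[k]$, and $U\subseteq[k]$, we define a formula $\psi^{\kappa,U}$. The translation commutes with Boolean connectives. It sends $x=y$ to $\top$ if $\kappa(x)=\kappa(y)$, and to $\bot$ otherwise. For a modality with tag $t$ and body $\psi$, write
$$\Delta_i=\begin{cases}\langle t,i\rangle\,\psi^{\kappa,U}&\text{if }i\notin U,\\ \langle t,i^\circledast\rangle\,\psi^{\kappa,U\setminus\{i\}}&\text{if }i\in U.\end{cases}$$
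The remaining clauses are
$$\begin{aligned}
(\text{И}x.\psi)^{\kappa,U}&=\psi^{\kappa[x\mapsto i],\,U\cup\{i\}}\qquad\text{for the least }i\notin\operatorname{rng}\kappa,\\
(\langle t,x\rangle\psi)^{\kappa,U}&=\Delta_{\kappa(x)},\\
(\langle t,*\setminus\vec x\rangle\psi)^{\kappa,U}&=\bigvee_{i\notin\kappa(\vec x)}\Delta_i\ \lor\ \bigvee_{i\in U}\langle t,i\rangle\psi^{\kappa,U}\ \lor\ \langle t,*\rangle\psi^{\kappa,U},\\
X(\vec y)^{\kappa,U}&=X_{\kappa(\vec y),U}.
\end{aligned}$$
Here $\kappa$ is always restricted to the free variables of the formula at hand. Finally, $(\mu X(\vec x).\psi)(\vec y)$ is translated as the component $(\kappa(\vec y),U)$ of the least solution of the system
$$X_{\vec\imath,V}=\psi^{[\vec x\mapsto\vec\imath\,],V}\qquad(\vec\imath\in[k]^{|\vec x|},\ V\subseteq[k]).$$
Positivity and fixpoint depth are preserved, and the size is exponential.

Say that assignments $\xi,\xi'$ to the two kinds of recursion variable *agree* if, for every view state $(s,H,\rho)$, frame $(\alpha,U)$ and tuple $\vec\imath$,
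$$((s,H),\alpha(\vec\imath\,))\in\xi(X)\iff(s,H,\rho)\in\xi'(X_{\vec\imath,U}).$$
We prove by induction on $\psi$ that, under agreeing assignments, for every view state, frame and $\kappa$,
$$(s,H),\alpha\kappa\models\psi\iff(s,H,\rho)\models\psi^{\kappa,U}.\tag{2}$$
Equalities and Boolean connectives are immediate, and recursion variables are covered by agreement.

*Fresh quantifier.* Choose $a\notin H\cup\operatorname{rng}\alpha$. Then $(\alpha[i\mapsto a],U\cup\{i\})$ is a frame. It gives $x$ the value $a$ and leaves the other values unchanged. Any one fresh value decides $\text{И}x.\psi$, so (2) follows.

*Named modality.* We show that $\Delta_i$ holds exactly when some $(t,\alpha(i))$-successor satisfies $\psi$ under $\alpha\kappa$. If $i\notin U$, these successors correspond to the $(t,i)$-successors in the view, and $(\alpha,U)$ remains a frame.

Let $i\in U$. A $(t,\alpha(i))$-transition gives a $(t,i^\circledast)$-transition whose target has the frame $(\alpha,U\setminus\{i\})$. This proves one direction. Conversely, suppose that $\Delta_i$ is witnessed by a transition on a name $b\notin H$. The permutation $\pi=(b\ \alpha(i))$ fixes $H$ pointwise, and $(\pi\alpha,U\setminus\{i\})$ is a frame for the target. By induction, the target satisfies $\psi$ under $\pi\alpha\kappa$. Applying $\pi$ gives the required $(t,\alpha(i))$-successor.

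*Wildcard.* The disjuncts $\Delta_i$ account for witnesses in $\operatorname{rng}\alpha$. A witness outside $\operatorname{rng}\alpha$ is either $\rho(i)$ for some $i\in U$, or is outside $\operatorname{rng}\rho$. In both cases $(\alpha,U)$ is a frame for the target, so one of the other disjuncts holds.

Conversely, suppose that one of those disjuncts is witnessed by a transition on $a$. If $a\notin\operatorname{rng}\alpha$, the same frame applies, and $a$ witnesses the wildcard. Otherwise the label is $(t,*)$ and $a=\alpha(j)$ for some $j\in U$. Choose $b\notin H\cup\operatorname{rng}\alpha$, and let $\pi=(a\ b)$. Then $(\pi\alpha,U)$ is a frame for the target, which therefore satisfies $\psi$ under $\pi\alpha\kappa$. Applying $\pi$ shows that $b$ witnesses the wildcard.

*Fixpoint.* The approximants on the two sides agree at every ordinal. At successor stages this is (2) for the body, and at limit stages both sides take unions. Hence the fixpoints agree.

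This proves (2). Given $\gamma$ and $H$, choose $\alpha$ and $\kappa$ with $\alpha\kappa=\gamma$. Let $U=\{i\mid\alpha(i)\notin H\}$, let $\rho$ be the restriction of $\alpha$ to $[k]\setminus U$, and take $\phi^\circ=\phi^{\kappa,U}$. ∎

### B.2 Remainder of the proof of Theorem 17

*Upper bound for $n\ge1$.* By η-expansion and λ-lifting, a plain scheme becomes a system of applicative rules $F\vec z\to T$ of the same order, at polynomial cost. Read $0$, $+$ and the prefixes as tree constructors. Replacing each right-hand side $T$ by $0+T$ removes divergence without changing the transitions.

On the generated tree, $\langle\beta\rangle\psi$ says that a finite path of $+$-nodes leads to a $\beta$-node whose child satisfies $\psi$. This is a least fixpoint. The standard translation then turns $\phi^\circ$ into an alternating parity automaton of polynomial size, which may have moves that stay at the current node. To remove these moves, replace each constructor $f$ by a nonterminal with rule $W_f\,\vec z\to f'\,(W_f\,\vec z)\,\vec z$. Every node now has a copy of itself as an extra child, and a move that stays becomes a move to that child. The new nonterminals have order at most 1. Ong's theorem, applied to this exponential-size instance, gives $(n+1)$-EXPTIME.

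*Lower bound.* Alternating machines with a polynomially bounded work tape and an order-$n$ pushdown store accept exactly the languages in $(n+1)$-EXPTIME [8]. For $n=0$ there is no store, and this is [4]. Fix such a machine accepting a complete language. We may assume that it attempts only applicable store operations.

Consider the tree of all sequences of store operations, with each node labelled by the top symbol of the store. It is generated by an order-$n$ pushdown automaton, and hence by an order-$n$ recursion scheme ([13]; see [17, Theorem 3.5]). Replacing constructors by sums of prefixes gives a fixed fresh scheme of order $n$. Each of its states offers a tag for the top symbol, and a tag for each applicable operation leading to the updated store. For $n=0$ we use the process $0$.

Given an input word, encode the control state, the head positions and the work tape by polynomially many bits $\vec b$. Define a least fixpoint $X(\vec b)$ whose body has one disjunct for each choice of control state, head positions, scanned symbols and top symbol. The disjunct checks this choice using equality tests and, for the top symbol, a modality. If the control state is accepting, nothing more is required. Otherwise each available move contributes $\langle\mathit{op}\rangle X(\vec b')$, where $\mathit{op}$ is its store operation and $\vec b'$ is the updated vector. The modality is omitted for $n=0$. These contributions are joined by $\lor$ in existential states and by $\land$ in universal states.

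The resulting formula has polynomial size and lies in the fresh fragment. At the initial vector it holds exactly when the machine accepts. ∎
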